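\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}

\title{Stabilization by Noise without Escape:\\ Curvature Tests for Hyperbolic Equilibria}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A controller acting only through the diffusion term can make an unstable equilibrium attractive, but it may first throw the state far away. For a linear drift such escapes are unavoidable. We show that a nonlinear drift can make it possible to exclude them altogether. We consider a $C^2$ drift near an unstable hyperbolic equilibrium, with It\^o noise that may act on every coordinate. Our first theorem states that some feedback achieves $\|x_t\|\le C\|x_0\|^{1/2}e^{-ct}$ for all small $x_0$, with probability one and with \emph{deterministic} constants, if and only if the curvature of the stable manifold passes an eigenvector test. The exponent $1/2$ cannot be improved. The convergence time and the energy cost then have deterministic bounds, and the energy has the optimal order $\|x_0\|$. Our second theorem gives a weaker test, which also involves the slow unstable directions. For generic second-order Taylor coefficients, it decides whether a feedback smooth away from the equilibrium can make it Lyapunov stable and attractive with probability one. All three equilibria of the classical Lorenz system pass the first test, although their linearizations cannot be stabilized in this sense.
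\end{abstract}

\section{Introduction}

It has long been known that noise can stabilize an unstable system \cite{acw,mao,amr}. Zhang, Zhu and Lin \cite{zzl} turned this fact into a learning method. They train a neural network $u$ so that the origin attracts the solutions of
\begin{equation}\label{sde}
\dd x_t=f(x_t)\,\dd t+u(x_t)\,\dd B_t .
\end{equation}
Their exponential stabilizer (ES) and asymptotic stabilizer (AS) enforce Lyapunov inequalities on samples from a training domain $\Omega$, and they estimate the expected convergence time and energy cost.

An inequality enforced on $\Omega$ says nothing about a path that leaves $\Omega$, and stabilizing noise does produce such paths. If $f(x)=Lx$ and $u(x)=kx$ with $k^2>2L>0$, the state reaches the level $\rho>\|x_0\|$ with probability $(\|x_0\|/\rho)^{1-2L/k^2}$. No other controller removes this risk for an unstable linear drift, because a bounded solution of \eqref{sde} would have a mean obeying the uncontrolled equation. It is natural to expect the same near every linearly unstable equilibrium. We therefore ask:
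\begin{quote}
\emph{Can noise alone stabilize a linearly unstable equilibrium so that, with probability one, nearby states never leave a small neighbourhood? Can it do so with a guaranteed deadline and energy budget?}
\end{quote}

The answer is often yes, and the linearization does not determine it. Consider the saddle
\[
\dot y_1=-y_1,\qquad \dot y_2=-y_2,\qquad \dot z=z+y_1^2-y_2^2 .
\]
At each of the four points $v=(\pm1,0,-\frac12)$, $(0,\pm1,\frac12)$ the drift equals $-v$. The tetrahedron they span is not invariant, since the drift leaks through its faces. However, if the faces and edges are bent slightly inward, strong tangential noise closes the leaks. Only the vertices need help from the drift, and there it points inward. The same holds for the arbitrarily small tetrahedra obtained by the scaling $(y,z)\mapsto(sy,s^2z)$. Such tetrahedra exist here because the stable manifold bends to both sides of its tangent plane.

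In this article we develop this observation for hyperbolic equilibria, with noise allowed on every coordinate. The contributions are:
\begin{itemize}
\item a necessary and sufficient curvature test for the local pathwise bound $\|x_t\|\le C\|x_0\|^{1/2}e^{-ct}$, whose exponent is optimal, and its analogue at odd orders (Theorem~\ref{thmE});
\item a second test that decides, for generic second-order Taylor coefficients, whether escapes can be excluded at all (Theorem~\ref{thmA});
\item smooth controllers that never leave a prescribed training domain when the second test holds (Proposition~\ref{propsmooth});
\item deterministic time and energy bounds under the first test, with a lower bound on the energy that matches in the quadratic case (Theorem~\ref{thmcost}).
\end{itemize}

\subsection{Related Works}

\paragraph{Stabilization by Noise.}
The criteria in \cite{acw,mao,amr} give almost sure convergence, but no deterministic bound on the path. Peng and Zhou \cite{pz} estimate the expected time and energy of finite-time stochastic controllers. Elamvazhuthi \cite{el} uses noise to obtain asymptotic stability in probability on non-convex domains and compact manifolds. Stability in probability allows the escapes that we wish to exclude.

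\paragraph{Lyapunov Stability with Probability One.}
The stability notion we use is that of Bardi and Cesaroni \cite{bc}. They show that it is certified by a Lyapunov function whose level sets are tangent to the noise; a converse is given in \cite{ces}. Our certificates are of their type. Our task is to decide from $f$ whether one exists when only the diffusion is controlled. The closest results on this problem that we know of are negative. Nishimura, Tanaka and Wakasa \cite{ntw} prove that adding a scalar Stratonovich noise cannot create this stability, and Nishimura \cite{nish} turns to a weaker notion. Our positive results concern the It\^o equation \eqref{sde}, as in \cite{zzl}.

\paragraph{Convexity and Invariance.}
Larsson and Ruf \cite{lr} keep a driftless martingale inside a convex body by moving it along faces and level surfaces, an idea related to our Lemma~\ref{lemgauge}. Vertex conditions for invariant polytopes are classical for linear systems \cite{bl}. Our tests resemble Brammer's criterion for controllability with one-sided inputs \cite{br}, with curvature in the role of the input. We also use weighted homogeneous approximation as in \cite{ro}, and Chetaev's classical method for proving instability.

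\section{Preliminaries}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\Ball_\rho=\{x\in\R^d:\|x\|\le\rho\}$. Let $A=Df(0)$. For $a\in\R$, let $E_{<a}\subset\R^d$ be the spectral subspace of $A$ for the eigenvalues with real part less than $a$. We split $x=(y,z)$ along the stable and unstable subspaces $E^s\oplus E^u$, and accordingly write $f=(f^s,f^u)$ and $A=A_s\oplus A_u$. An \emph{unstable eigenvector} is a nonzero $\xi\in\mathbb C^d$ with $A^\top\xi=\lambda\xi$ and $\re\lambda>0$, taken real when $\lambda$ is real. It satisfies $\xi^\top y=0$ on $E^s$. For scalar noise, the generator of \eqref{sde} is $\Lop V=\nabla V\cdot f+\frac12D^2V[u,u]$.

The following assumption is in force throughout.

\begin{assumption}
The drift $f$ is $C^2$ with $f(0)=0$. The matrix $A$ has no eigenvalue on the imaginary axis, and $E^u\ne\{0\}$.
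\end{assumption}

All statements are local, so we may take $f$ compactly supported. A diffusion term of the plant driven by the same Brownian motion, as in \cite{zzl}, can be absorbed into $u$.

A \emph{controlled path} is a continuous adapted solution of $\dd x_t=f(x_t)\dd t+u_t\dd B_t$. Here $B$ has any dimension $r$, and $u_t\in\R^{d\times r}$ is progressively measurable and a.s.\ locally square integrable. A \emph{feedback} is a map $u:\R^d\to\R^{d\times r}$ that vanishes at $0$ and is locally Lipschitz elsewhere. Its solutions are stopped if they reach $0$. A bounded solution is then a controlled path, because its stochastic integral converges at that hitting time when the time is finite.

\begin{definition}[Confining Stabilizer]\label{defconf}
A feedback is a \emph{confining stabilizer} if for every $\epsilon>0$ there is $\delta>0$ such that $\|x_0\|\le\delta$ implies
\[
\sup_{t\ge0}\|x_t\|\le\epsilon\quad\text{and}\quad\lim_{t\to\infty}x_t=0\qquad a.s.
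\]
\end{definition}

We use three known theorems.

\begin{thm}[Nagumo; see \cite{bl}]\label{nagumo}
Let $g$ be a locally Lipschitz vector field on an open set $\Omega$, and let $K$ be closed and convex. Suppose that $n\cdot g(x)\le0$ for every $x\in\partial K\cap\Omega$ and every outer normal $n$ at $x$. Then an orbit of $g$ starting in $K$ stays in $K$ as long as it stays in $\Omega$.
\end{thm}

\begin{thm}[\cite{sv}]\label{pf}
Suppose that the matrices $e^{tM}$, $t\ge0$, preserve a closed, convex, pointed cone with nonempty interior. Then the largest real part of an eigenvalue of $M$ is itself an eigenvalue, with an eigenvector in the cone.
\end{thm}

\begin{thm}[\cite{stv}]\label{support}
Let $f$ and the columns $u_j$ of $u$ be $C^2$ with compact support. The support in $C([0,T];\R^d)$ of the law of \eqref{sde} is the closure of the set of solutions from $x_0$ of
\begin{equation}\label{skeleton}
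\dot x=f(x)-\tfrac12\textstyle\sum_jDu_j(x)u_j(x)+\sum_jv_j(t)u_j(x)
\end{equation}
with piecewise constant functions $v_j$.
\end{thm}

\section{Designing Confining Stochastic Controllers}

We first seek an exponential bound with deterministic constants, and then only the property in Definition~\ref{defconf}. All proofs are in Appendix~\ref{app}.

\subsection{Confining Exponential Stabilizer}

Let $m\ge2$ be an integer such that
\begin{equation}\label{order}
f^u(y,0)=q(y)+o(\|y\|^m),
\end{equation}
where $q$ is a homogeneous polynomial map of degree $m$, possibly zero. This always holds with $m=2$. Define
\[
h(y)=-\int_0^\infty e^{-A_ut}q(e^{A_st}y)\,\dd t .
\]
Differentiating $h(e^{A_st}y)$ at $t=0$ gives the linear equation
\begin{equation}\label{homological}
Dh(y)A_sy=A_uh(y)+q(y).
\end{equation}
The graph $z=h(y)$ is the leading approximation of the stable manifold. For $m=2$, the map $h$ records its curvature.

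\begin{definition}[Test E]
Test E holds at order $m$ if, for every unstable eigenvector $\xi$, the polynomial $\xi^\top h$ takes both signs on $E^s$ when $\lambda$ is real, and is not identically zero when $\lambda$ is not real.
\end{definition}

\begin{thm}\label{thmE}
Suppose that \eqref{order} holds with $m=2$ or with $m$ odd. The following are equivalent.
\begin{enumerate}
\item[(a)] Test E holds at order $m$.
\item[(b)] There are a feedback $u$ with $r=1$, smooth off the origin and $\frac1m$-H\"older near it, and constants $C,c,\rho>0$ such that for every $x_0\in\Ball_\rho$,
\begin{equation}\label{envelope}
\|x_t\|\le C\|x_0\|^{1/m}e^{-ct}\quad\text{for all }t\ge0\quad a.s.
\end{equation}
\item[(c)] There are $C,\rho>0$ such that from every $x_0\in\Ball_\rho$ some controlled path satisfies $\sup_t\|x_t\|\le C\|x_0\|^{1/m}$ a.s.
\end{enumerate}
Whether or not these hold, there is $c_0>0$ such that every controlled path from a sufficiently small $x_0\in E^u\setminus\{0\}$ satisfies $\sup_t\|x_t\|>c_0\|x_0\|^{1/m}$ with positive probability.
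\end{thm}

\begin{remark}
Under \eqref{envelope}, every moment of $x_t$ decays exponentially. For an unstable linear drift and a Lipschitz feedback, the mean $\E x_t=e^{At}x_0$ grows for typical $x_0$. The difference is that a curved drift converts variance in the stable directions into a restoring force in the unstable ones.
\end{remark}

\subsection{Confining Asymptotic Stabilizer}

If Test E fails, confinement may still be possible with a worse dependence on $x_0$. A slow unstable direction, once it is under control, can supply the curvature needed by a faster one. For an unstable eigenvector $\xi$, put $Q_\xi(x)=\xi^\top D^2f(0)[x,x]$. When $\lambda$ is real, put
\[
H_\xi(x)=\int_0^\infty e^{-\lambda t}Q_\xi(e^{At}x)\,\dd t,\qquad x\in E_{<\lambda/2}.
\]
This quadratic form is found by solving one Lyapunov equation. On $E^s$ it equals $-2\xi^\top h$, where $h$ is taken at order $2$.

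\begin{definition}[Test A]
Test A holds if, for every unstable eigenvector $\xi$, the form $H_\xi$ takes both signs on $E_{<\lambda/2}$ when $\lambda$ is real, and $Q_\xi$ is not identically zero on $E_{<\re\lambda}$ when $\lambda$ is not real.
\end{definition}

Test E at order $2$ implies Test A.

\begin{thm}\label{thmA}
\begin{enumerate}
\item[(i)] If Test A holds, there is a confining stabilizer with $r=1$ that is smooth off the origin.
\item[(ii)] Suppose either that $E^s=\{0\}$, or that for some real unstable eigenvector the form $H_\xi$ is definite on $E_{<\lambda/2}$ and no eigenvalue of $A$ has real part $\lambda/2$. Then there are $\rho>0$ and initial states arbitrarily close to $0$ from which every controlled path leaves $\Ball_\rho$ with positive probability.
\item[(iii)] Suppose that the eigenvalues of $A$ are simple, and that none has real part $\lambda/2$ for a real eigenvalue $\lambda>0$. Then, for all $D^2f(0)$ outside a proper algebraic subset, a confining stabilizer exists if and only if Test A holds.
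\end{enumerate}
\end{thm}

We do not claim that the feedback in (i) is bounded near the origin.

\subsection{Smooth Controllers on a Training Domain}

If confinement is needed in just one domain, the controller can be smooth everywhere.

\begin{prop}\label{propsmooth}
Suppose that Test A holds, and let $\Omega$ be an open neighbourhood of $0$. There are a feedback $u\in C_c^\infty(\Omega;\R^d)$ and a compact neighbourhood $K\subset\Omega$ of $0$ such that every solution starting in $K$ a.s.\ stays in $K$ and tends to $0$ exponentially. Moreover, some positive definite $V$, smooth off the origin, satisfies the inequality behind the ES loss of \cite{zzl},
\[
b\,\Lop V/V-(\nabla V\cdot u)^2/V^2\le0\quad\text{on }K\setminus\{0\},\qquad b=8/3 .
\]
\end{prop}

\begin{remark}
For small $\Omega$, the set $K$ cannot be convex. Otherwise, at $x_0\in\partial K$ with outer normal $n$, we would have $\E\int_0^tn\cdot f(x_s)\dd s=\E[n\cdot(x_t-x_0)]\le0$, and so $n\cdot f(x_0)\le0$. By Theorem~\ref{nagumo}, $K$ would be invariant without control, which contradicts instability. Thus the sublevel sets of a convex network cannot serve as $K$, and neither can the balls underlying the AS.
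\end{remark}

Confinement at all scales at once requires a singularity at the origin.

\begin{prop}\label{propreg}
(i) No feedback that is $C^2$ near $0$ is a confining stabilizer. (ii) No feedback with $\|u(x)\|_{\rm F}\le k\|x\|$ near $0$ achieves \eqref{envelope} with $m=2$.
\end{prop}

\section{Guaranteed Convergence Time and Energy Cost}

Let $\tau_\epsilon=\inf\{t\ge0:\|x_t\|\le\epsilon\}$ and $\mathcal E=\int_0^\infty\|u_t\|_{\rm F}^2\,\dd t$. The estimates in \cite{zzl} concern $\E\tau_\epsilon$ and the mean energy up to a truncated time. For the linear controller and the ES, the energy estimate diverges as $\epsilon\to0$ when the drift is unstable. Under Test E, both quantities are bounded on almost every path, and no truncation is needed.

\begin{thm}\label{thmcost}
\begin{enumerate}
\item[(i)] Under the equivalent conditions of Theorem~\ref{thmE}, the feedback in (b) can be chosen so that, for $0<\epsilon<\|x_0\|\le\rho$ and a constant $C'$,
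\[
\tau_\epsilon\le\frac1c\log\frac{C\|x_0\|^{1/m}}{\epsilon},\qquad \mathcal E\le C'\|x_0\|^{2/m}\qquad a.s.
\]
\item[(ii)] There are $\rho_1,c_1>0$ such that every controlled path from $x_0\in E^u$ that a.s.\ stays in $\Ball_{\rho_1}$ and tends to $0$ satisfies $\E\mathcal E\ge c_1\|x_0\|$.
\end{enumerate}
\end{thm}

Hence, if Test E holds at order $2$, the least energy of local confining control from $x_0\in E^u$ has order exactly $\|x_0\|$, both in the mean and in the worst case.

\section{Examples}

\subsection{Lorenz System}

Consider $\dot x_1=\sigma(x_2-x_1)$, $\dot x_2=\varrho x_1-x_2-x_1x_3$, $\dot x_3=x_1x_2-\beta x_3$, with $(\sigma,\varrho,\beta)=(10,28,8/3)$. The quadratic part at every equilibrium is $n(x)=(0,-x_1x_3,x_1x_2)$.

\paragraph{Case 1.} At the origin the eigenvalues are $\lambda>0$, $-\mu<0$ and $-\beta$, and $\xi=(\varrho,\lambda+\sigma,0)$. The space $E^s$ is spanned by $v=(\sigma,\sigma-\mu,0)$ and $v'=(0,0,1)$. We find
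\[
\xi^\top h(av+bv')=\frac{\sigma(\lambda+\sigma)}{\lambda+\mu+\beta}\,ab,
\]
which takes both signs.

\paragraph{Case 2.} At each of the other two equilibria, $E^s=\R v$ and the unstable eigenvalues are a nonreal pair. The rows of $A$ are $(-\sigma,\sigma,0)$, $(1,-1,-p)$ and $(p,p,-\beta)$, with $p\ne0$. The first two rows show that $v_1\ne0$, and the third that $(v_2,v_3)\ne0$. Thus $n(v)\ne0$. Since $n(v)\perp v$, we have $n(v)\notin E^s$, and so $\xi^\top q(v)\ne0$. By \eqref{homological}, $\xi^\top h\not\equiv0$.

\medskip
Test E therefore holds at order $2$ at all three equilibria.

\subsection{Inverted Pendulum}

At a planar saddle $E_{<\lambda/2}$ is a line. By Theorem~\ref{thmA}(ii), confinement is impossible if the stable manifold has nonzero curvature at the saddle. Symmetry can remove this obstruction. For $\ddot\theta=\sin\theta-\beta\dot\theta$ with $\beta\ge0$, condition \eqref{order} holds with $m=3$, and $q$ is the unstable component of $(0,-\theta^3/6)$ on $E^s$. Since $(0,1)$ is not an eigenvector of $A$, both $q$ and $h$ are nonzero cubics. Noise acting on $\theta$ and $\dot\theta$ therefore achieves \eqref{envelope} with the exponent $1/3$, and with no larger one.

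\subsection{A Threshold between the Two Tests}

For $\lambda>1$ and $y\in\R^2$, consider
\[
\dot y=-y,\qquad \dot z_1=z_1+y_1y_2,\qquad \dot z_2=\lambda z_2+\|y\|^2-z_1^2 .
\]
The form attached to $z_1$ is $\frac23y_1y_2$. The form attached to $z_2$ is
\[
\frac{2\|y\|^2}{\lambda+2}\quad\text{if }\lambda<2,\qquad\qquad \frac{2\|y\|^2}{\lambda+2}-\frac{2z_1^2}{\lambda-2}\quad\text{if }\lambda>2 .
\]
Test E always fails. There is no confining stabilizer for $1<\lambda<2$, and there is one for $\lambda>2$. Here a stronger instability makes confinement possible.

\section{Conclusion and Future Works}

We have shown that It\^o noise can give a saddle a deterministic exponential bound, and we have characterized when this happens with the optimal exponent $1/2$. For generic hyperbolic equilibria, we have also decided when confinement is possible at all. The results are local, and the proofs give no useful estimate of the gain. Several problems remain open: (i) the degenerate cases not covered by our theorems, (ii) pinning control, where noise enters only some coordinates, (iii) whether a Lipschitz confining stabilizer can exist, and (iv) learning the function $N$ and the field $w$ of Lemma~\ref{lemgauge} by neural networks.

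\begin{thebibliography}{99}
\bibitem{amr} J. Appleby, X. Mao and A. Rodkina. Stabilization and destabilization of nonlinear differential equations by noise. \emph{IEEE Trans. Automat. Control} 53, 2008.
\bibitem{acw} L. Arnold, H. Crauel and V. Wihstutz. Stabilization of linear systems by noise. \emph{SIAM J. Control Optim.} 21, 1983.
\bibitem{bc} M. Bardi and A. Cesaroni. Almost sure stabilizability of controlled degenerate diffusions. \emph{SIAM J. Control Optim.} 44:75--98, 2005.
\bibitem{bl} F. Blanchini. Set invariance in control. \emph{Automatica} 35, 1999.
\bibitem{br} R. Brammer. Controllability in linear autonomous systems with positive controllers. \emph{SIAM J. Control} 10, 1972.
\bibitem{ces} A. Cesaroni. A converse Lyapunov theorem for almost sure stabilizability. arXiv:math/0405166.
\bibitem{el} K. Elamvazhuthi. Noise-induced navigation in non-convex domains and compact manifolds. arXiv:2610.10949.
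\bibitem{iw} N. Ikeda and S. Watanabe. \emph{Stochastic Differential Equations and Diffusion Processes}. North-Holland, 1989.
\bibitem{lr} M. Larsson and J. Ruf. Minimum curvature flow and martingale exit times. arXiv:2003.13611.
\bibitem{mao} X. Mao. Stochastic stabilization and destabilization. \emph{Systems Control Lett.} 23, 1994.
\bibitem{nish} Y. Nishimura. Conditions for local almost sure asymptotic stability. \emph{Systems Control Lett.} 94, 2016.
\bibitem{ntw} Y. Nishimura, K. Tanaka and Y. Wakasa. Almost sure asymptotic stabilization problems for deterministic affine systems by adding one-dimensional Wiener processes. \emph{Trans. Soc. Instrum. Control Eng.} 49:432--439, 2013.
\bibitem{pz} X. Peng and S. Zhou. Finite-time stochastic control for complex dynamical systems: the estimate for control time and energy consumption. arXiv:2307.07939.
\bibitem{rock} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
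\bibitem{ro} L. Rosier. Homogeneous Lyapunov function for homogeneous continuous vector field. \emph{Systems Control Lett.} 19, 1992.
\bibitem{sv} H. Schneider and M. Vidyasagar. Cross-positive matrices. \emph{SIAM J. Numer. Anal.} 7, 1970.
\bibitem{stv} D. Stroock and S. R. S. Varadhan. On the support of diffusion processes with applications to the strong maximum principle. \emph{Proc. Sixth Berkeley Symp.}, vol. III, 1972.
\bibitem{zzl} J. Zhang, Q. Zhu and W. Lin. Neural stochastic control. \emph{NeurIPS}, 2022. arXiv:2209.07240.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

\subsection{A Bound on Confined Paths}

\begin{lem}\label{lemescape}
Let $\psi$ be convex and $C^2$. Suppose that $\nabla\psi\cdot f\ge a\psi-\beta$ on a compact set $K$, where $a>0$. If a controlled path stays in $K$ a.s., then a.s.\ $\psi(x_t)\le\beta/a$ for all $t\ge0$.
\end{lem}

\begin{proof}
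By It\^o's formula and convexity, $e^{-at}(\psi(x_t)-\beta/a)$ is a local submartingale. It is bounded and tends to $0$, so it is nonpositive.
\end{proof}

\subsection{From Polytopes to Controllers}

Call a convex polytope $P$ \emph{inward} for a vector field $g$ if $0\in\inte P$ and each vertex $v$ satisfies $v+tg(v)\in\inte P$ for some $t>0$. The same then holds for all smaller $t>0$.

\begin{lem}\label{lemgauge}
Let $P$ be inward for a continuous field $g$. There are a function $N>0$ and a vector field $w$ on $\R^d\setminus\{0\}$, both smooth and positively homogeneous of degree one, such that $\{N\le1\}\subset2P$, $\nabla N\cdot w\equiv0$, and
\begin{equation}\label{strict}
\nabla N\cdot g+\tfrac12D^2N[w,w]<0\quad\text{on }\Sigma=\{N=1\}.
\end{equation}
If $P$ is also inward for a linear field $-\Lambda x$, we can arrange that $\nabla N\cdot\Lambda x>0$ on $\Sigma$.
\end{lem}

We always extend $N$ by $N(0)=0$.

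\begin{proof}
Write $P=\{x:\max_ia_i\cdot x\le1\}$, with facets $F_i=P\cap\{a_i\cdot x=1\}$. Inwardness means that $a_i\cdot g(v)<0$ for every vertex $v$ of $F_i$.

\emph{Step 1: smoothing.} Fix $\eta\in(0,1)$. Take a smooth function $\theta$ with $\theta=0$ on $(-\infty,1-\eta]$, $\theta'>0$ elsewhere, and $\theta(1)=1$. For $x\ne0$, define $M(x)>0$ by
\[
\textstyle\sum_i\theta\big(a_i\cdot x/M(x)\big)=1 .
\]
The function $M$ is homogeneous of degree one, and smooth by the implicit function theorem. On $\{M=1\}$ we have $1-\eta<\max_ia_i\cdot x\le1$.

Let $I(x)=\{i:a_i\cdot x\ge(1-\eta)M(x)\}$. The gradient $\nabla M(x)$ is a nonzero, nonnegative combination of the $a_i$ with $i\in I(x)$. If a vector $b$ is orthogonal to all these $a_i$, then $M(x+sb)=M(x)$ for small $|s|$, and so $D^2M(x)[b,b]=0$.

\emph{Step 2: the noise direction.} Choose a vector $\ell$ orthogonal to no edge of $P$. For each edge $e$, choose a vector $b_e$ parallel to $e$ with $\ell\cdot b_e>0$. Let $\kappa$ be smooth, positive on $(-\infty,1-\eta)$ and zero elsewhere. Set
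\[
b(x)=\|x\|\sum_e b_e\prod_{i:\,e\not\subset F_i}\kappa\big(a_i\cdot x/M(x)\big).
\]
The term of $e$ is nonzero exactly when $e\subset\bigcap_{i\in I(x)}F_i$. Hence $a_i\cdot b(x)=0$ for $i\in I(x)$. Since $a_i\cdot x>0$ for these $i$, a nonzero $b(x)$ is not parallel to $x$. The choice of $\ell$ prevents cancellation, so $b(x)=0$ only if $\bigcap_{i\in I(x)}F_i$ contains no edge.

We claim that, for small $\eta$, we have $a_i\cdot g(x)<0$ whenever $M(x)=1$, $b(x)=0$ and $i\in I(x)$. Otherwise there are counterexamples $x_n$ with $\eta_n\to0$. Passing to a subsequence, we may assume that $I(x_n)=I$ and $i$ are fixed and that $x_n\to v$. The face $\bigcap_{j\in I}F_j$ contains $v$ and no edge, so $v$ is a vertex of $F_i$. But $a_i\cdot g(v)\ge0$, a contradiction.

If $P$ is inward for $-\Lambda x$, then $a_i\cdot\Lambda x>0$ on all of $F_i$ by linearity. The same compactness argument gives, for small $\eta$, that $a_i\cdot\Lambda x>0$ whenever $M(x)=1$ and $i\in I(x)$.

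Fix such an $\eta$. On $\{M=1\}$ we now have $\nabla M\cdot g<0$ wherever $b=0$. In the second case we also have $\nabla M\cdot\Lambda x>0$ everywhere on this set.

\emph{Step 3: bending.} Put $N=M-\delta\|x\|$. As $\delta\to0$, we have $\nabla N\to\nabla M$ and $x/N(x)\to x/M(x)$ uniformly. The set $\{b=0\}$ is a relatively closed cone. So, for small $\delta>0$, the inequalities just obtained hold for $N$ on $\Sigma$, and $\{N\le1\}\subset2P$. Let
\[
w=k\Big(b-\frac{\nabla N\cdot b}{N}\,x\Big).
\]
Homogeneity gives $\nabla N\cdot x=N$ and $D^2N\,x=0$. Therefore $\nabla N\cdot w=0$ and
\[
D^2N[w,w]=k^2D^2N[b,b]=-k^2\delta\,\frac{\|b\|^2\|x\|^2-(b\cdot x)^2}{\|x\|^3}.
\]
This is nonpositive, and it is negative wherever $b\ne0$. The compact set $\Sigma\cap\{\nabla N\cdot g\ge0\}$ lies in $\{b\ne0\}$, so \eqref{strict} holds for large $k$.
\end{proof}

\subsection{Existence of Inward Polytopes}

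In this subsection $g$ is a $C^2$ field with $g(0)=0$ and $Dg(0)=A$. Its flow is $\phi_t$, and $\Omega$ is an open ball centred at $0$.

\begin{lem}\label{lemobstacle}
If $\Omega$ contains no inward polytope for $g$, there is a compact convex set $\Gamma$ with $0\in\partial\Gamma$ such that:
\begin{enumerate}
\item[(1)] every orbit segment in $\Omega$ that ends in $\Gamma$ starts in $\Gamma$;
\item[(2)] $\Gamma$ contains every point whose forward orbit stays in $\Omega$ and tends to $0$.
\end{enumerate}
\end{lem}

\begin{proof}
For small $\delta>0$, define increasing open convex subsets of $\Omega$ by $O_0=\inte\Ball_\delta$ and
\[
O_{n+1}=\conv G_n,\qquad G_n=\{x\in\Omega:\ x+tg(x)\in O_n\text{ for some }t\ge0\}.
\]
Let $O^\delta$ be their union.

Call a finite set $X\subset\Omega$ \emph{good} if each $v\in X$ either lies in $O_0$ or satisfies $v+tg(v)\in\inte\conv X$ for some $t\ge0$. Finite unions of good sets are good. We claim that every $x\in O_n$ lies in $\inte\conv X$ for a good $X$. For $n=0$, take a small simplex. If $x\in O_{n+1}$, then $x$ is interior to the convex hull of finitely many $v_j\in G_n$. Adjoin to these the good sets of the points $v_j+t_jg(v_j)\in O_n$. This proves the claim.

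If $\Ball_\delta\subset O^\delta$, compactness gives a good $X$ with $\Ball_\delta\subset\inte\conv X$. No vertex of $\conv X$ lies in $O_0$, so this polytope is inward, contrary to the hypothesis. Hence $\Ball_\delta\not\subset O^\delta$ for every $\delta$.

Let $x\in\partial O^\delta\cap\Omega$. The ray $\{x+tg(x):t\ge0\}$ misses $O^\delta$, so some outer normal $n$ at $x$ satisfies $n\cdot g(x)\ge0$. Thus the Minkowski functional $p$ of $O^\delta$ satisfies $\nabla p\cdot g\ge0$ at those points of $\partial O^\delta\cap\Omega$ where it is differentiable. Every subgradient of $p$ is a convex combination of limits of gradients \cite[Theorem 25.6]{rock}, and $\nabla p$ is constant along rays. It follows that $n\cdot g(x)\ge0$ for \emph{every} outer normal at every $x\in\partial O^\delta\cap\Omega$.

By Theorem~\ref{nagumo} applied to $-g$, the closure of $O^\delta$ has property (1). Since it contains $O_0$, it also has property (2). Take $\Gamma=\bigcap_\delta\overline{O^\delta}$. If $0$ were interior to $\Gamma$, one ball would lie in all the sets $\inte\overline{O^\delta}=O^\delta$, which we have excluded.
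\end{proof}

Let $T$ be the closure of $\bigcup_{s>0}s^{-1}\Gamma$. By convexity, $\operatorname{dist}(v,s^{-1}\Gamma)$ decreases to $0$ as $s\downarrow0$ for each $v\in T$. Dini's theorem gives
\begin{equation}\label{tangent}
\operatorname{dist}(sv,\Gamma)=o(s)\quad\text{uniformly for $v$ in bounded subsets of }T.
\end{equation}

\begin{lem}\label{lemeigen}
In the situation of Lemma~\ref{lemobstacle}, there is an unstable eigenvector $\xi$ with $E_{<\re\lambda}\subset T$ such that either $\lambda$ is real and $\xi^\top x\le0$ on $\Gamma$, or $\lambda$ is not real and $\xi^\top x=0$ on $\Gamma$.
\end{lem}

\begin{proof}
The normal cone $\mathcal N=\{p:p\cdot x\le0\text{ on }\Gamma\}$ is nonzero, and its polar is $T$. Fix $t\ge0$. By (1), $\phi_{-t}$ maps the points of $\Gamma$ near $0$ into $\Gamma$. Hence $e^{-At}T\subset T$ and $e^{-A^\top t}\mathcal N\subset\mathcal N$. The subspaces $Y=\operatorname{span}\mathcal N$ and $Z=\mathcal N\cap(-\mathcal N)$ are therefore invariant under $A^\top$.

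By (2), $\Gamma$ contains a local stable manifold, so $E^s\subset T$ and $Y\perp E^s$. Thus the smallest real part $a$ of an eigenvalue of $A^\top|_Y$ is positive. Moreover $E_{<a}\subset Y^\perp\subset T$.

If $A^\top|_Z$ has an eigenvalue with real part $a$, take a corresponding eigenvector in the complexification of $Z$. It annihilates $\Gamma$.

Otherwise, apply Theorem~\ref{pf} to $-A^\top$ on $Y/Z$, where the image of $\mathcal N$ is closed, pointed and has interior. We obtain $p\in\mathcal N\setminus Z$ with $(A^\top-a)p\in Z$. Since $A^\top-a$ is invertible on $Z$, adding an element of $Z$ to $p$ gives an eigenvector in $\mathcal N$ with eigenvalue $a$.
\end{proof}

\begin{lem}\label{lemtest}
If Test A holds, every open ball centred at $0$ contains an inward polytope for $f$.
\end{lem}

\begin{proof}
Suppose not. Take $\Gamma$, $\xi$ and $\lambda$ from the last two lemmas, with $g=f$.

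Suppose that $\lambda$ is not real. For $x\in\Gamma\cap\Omega$ we have $\xi^\top\phi_{-t}(x)=0$ for small $t\ge0$. Hence $0=\xi^\top f(x)=\frac12Q_\xi(x)+o(\|x\|^2)$. By \eqref{tangent}, $Q_\xi$ vanishes on $T\supset E_{<\re\lambda}$, contrary to Test A.

Now let $\lambda$ be real. We show that $H_\xi\ge0$ on $S=E_{<\lambda/2}$, which again contradicts Test A. Let $U$ be the complementary spectral subspace, and write $x=x_S+x_U$. Note that $S\subset T$ and $\xi^\top x=\xi^\top x_U$. We use a simple fact, proved by comparing support functions:
\begin{itemize}
\item[$(*)$] If every point of $S\cap\Ball_{2s}$ is within distance $s$ of a compact convex set $K\subset S$, then $S\cap\Ball_s\subset K$.
\end{itemize}

\emph{Step 1: $\Gamma$ is at most quadratically curved along $S$.} For $\eta\in(0,1]$, let $\nu_\eta(s)$ be the least $\nu\ge0$ such that
\[
S\cap\Ball_s\subset\{x_S:\ x\in\Gamma,\ \|x_U\|\le\eta s,\ \xi^\top x\ge-\nu\}.
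\]
The set on the right is compact and convex. By \eqref{tangent} and $(*)$, $\nu_\eta(s)$ exists and is at most $\|\xi\|\eta s$ for small $s$.

Choose $\mu\in(0,\lambda/2)$ larger than the real parts of the eigenvalues of $A|_S$. Fix $t$ so large that $L=e^{\mu t}$ satisfies
\[
\|e^{At}|_S\|\le L/2,\qquad\|e^{-At}|_U\|\le1/(2L),\qquad L^2e^{-\lambda t}\le1/2 .
\]
Let $s$ be small and $v\in S\cap\Ball_{2s}$. There is $x'\in\Gamma$ with $x'_S=e^{At}v$, $\|x'_U\|\le\eta Ls$ and $\xi^\top x'\ge-\nu_\eta(Ls)$. The point $x=\phi_{-t}(x')$ lies in $\Gamma$ and equals $e^{-At}x'+O(s^2)$, with a constant independent of $\eta$. Thus, for $s$ small depending on $\eta$,
\[
\|x_S-v\|\le s,\qquad\|x_U\|\le\eta s,\qquad\xi^\top x\ge-e^{-\lambda t}\nu_\eta(Ls)-K_0s^2,
\]
where $K_0>0$ does not depend on $\eta$. By $(*)$,
\[
\frac{\nu_\eta(s)}{s^2}\le\frac12\,\frac{\nu_\eta(Ls)}{(Ls)^2}+K_0 .
\]
The ratio on the left is bounded on $[s_0,Ls_0]$ for each small $s_0$. Iteration gives $\limsup_{s\to0}\nu_\eta(s)/s^2\le2K_0$ for every $\eta$.

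\emph{Step 2: the flow removes this curvature.} Fix $v\in S\setminus\{0\}$ and $\tau>0$. Apply Step 1 with $\eta=1/n$. We obtain $s_n\to0$ and $x_n'\in\Gamma$ with
\[
x_n'=s_ne^{A\tau}v+o(s_n),\qquad\xi^\top x_n'\ge-3K_0s_n^2\|e^{A\tau}v\|^2 .
\]
For large $n$, the point $x_n=\phi_{-\tau}(x_n')=s_nv+o(s_n)$ lies in $\Gamma$, so $\xi^\top x_n\le0$. Variation of constants gives
\[
e^{-\lambda\tau}\xi^\top x_n'=\xi^\top x_n+\frac{s_n^2}2\int_0^\tau e^{-\lambda t}Q_\xi(e^{At}v)\,\dd t+o(s_n^2).
\]
Hence the integral is at least $-6K_0e^{-\lambda\tau}\|e^{A\tau}v\|^2$. This bound tends to $0$ as $\tau\to\infty$, because $v\in E_{<\lambda/2}$. Therefore $H_\xi(v)\ge0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thmE}}

Since $f$ is $C^2$, condition \eqref{order} gives
\begin{equation}\label{expansion}
f^s=A_sy+O(\|x\|^2),\qquad f^u=A_uz+q(y)+o(\|y\|^m)+O(\|x\|\|z\|).
\end{equation}

\paragraph{(a) implies (b).}
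Define the model field and its dilations by
\[
g(y,z)=(A_sy,\,A_uz+q(y)),\qquad\Delta_s(y,z)=(sy,s^mz),\qquad\Lambda(y,z)=(y,mz).
\]
Then $g\circ\Delta_s=\Delta_s\circ g$.

\emph{Step 1: an inward polytope.} By \eqref{homological}, the graph of $h$ is invariant under $g$, and its orbits tend to $0$. Suppose that $g$ has no inward polytope. Then the set $\Gamma$ of Lemma~\ref{lemobstacle} contains $(y,h(y))$ for all small $y$. Lemma~\ref{lemeigen} gives either a real $\xi$ with $\xi^\top h\le0$, or a nonreal eigenvalue with $\xi^\top h\equiv0$. Both contradict Test E. So there is an inward polytope $P$. Let $X$ be its vertex set, and choose $t_0>0$ such that $\Theta(x)=x+t_0g(x)$ maps $X$ into $\inte P$.

\emph{Step 2: compatibility with the dilations.} For $0\le\gamma\le\frac12$, consider the compact set
\[
Y_\gamma=\{0\}\cup\{s^{-\gamma}\Delta_sv:\ 0<s\le1,\ v\in X\}.
\]
Since $\Theta(\Delta_sv)\in\inte\Delta_sP$ and $\Theta(0)=0$, we have $\Theta(Y_0)\subset\inte\conv Y_0$. The sets $Y_\gamma$ converge to $Y_0$ in the Hausdorff metric as $\gamma\to0$. Hence we can fix $\gamma>0$ such that $K=\conv Y_\gamma$ contains $\Theta(Y_\gamma)$ in its interior.

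By construction, $\Delta_sK\subset s^\gamma K$ for $s\le1$. Also $I-t\Lambda=\Delta_{e^{-t}}+O(t^2)$. So $(I-t\Lambda)K\subset\inte K$ for a small $t>0$. The convex hull of a sufficiently fine finite subset of $Y_\gamma$ contains the compact sets $\Theta(Y_\gamma)$ and $(I-t\Lambda)K$ in its interior. This polytope is inward for both $g$ and $-\Lambda x$.

\emph{Step 3: the feedback.} Apply Lemma~\ref{lemgauge} to this polytope. Since $\nabla N\cdot\Lambda x>0$ on $\Sigma$, each curve $s\mapsto\Delta_sx$ with $x\ne0$ crosses $\Sigma$ exactly once, and transversally. We can therefore define smooth maps on $\R^d\setminus\{0\}$ by
\[
R(\Delta_s\bar x)=s,\qquad u(\Delta_s\bar x)=\Delta_sw(\bar x),\qquad\bar x\in\Sigma,\ s>0,
\]
and we set $u(0)=0$. The function $R$ is comparable to $\|y\|+\|z\|^{1/m}$.

Near $\Sigma$ we have $R-1=\omega\,(N-1)$ with $\omega$ smooth and positive. As $w$ is tangent to $\Sigma$, this gives $\nabla R=\omega\nabla N$ and $D^2R[w,w]=\omega D^2N[w,w]$ on $\Sigma$. By scaling, $\nabla R\cdot u=0$ everywhere, and at $x=\Delta_s\bar x$,
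\[
\frac{\Lop R(x)}{R(x)}=\nabla R(\bar x)\cdot\Delta_s^{-1}f(\Delta_s\bar x)+\tfrac12D^2R(\bar x)[w(\bar x),w(\bar x)].
\]
By \eqref{expansion}, $\Delta_s^{-1}f(\Delta_s\bar x)\to g(\bar x)$ uniformly on $\Sigma$ as $s\to0$. So \eqref{strict} gives constants $c',c,s_0>0$ with $-c'R\le\Lop R\le-cR$ on $\{0<R\le s_0\}$.

The process $R(x_t)$ has no martingale part. Hence, if $0<R(x_0)<s_0$,
\begin{equation}\label{Rdecay}
R(x_0)e^{-c't}\le R(x_t)\le R(x_0)e^{-ct}\quad\text{for all }t\ge0\quad a.s.
\end{equation}
In particular, the solution is global and never reaches $0$. Near the origin, $\|x\|\le CR(x)$ and $R(x)\le C\|x\|^{1/m}$, so \eqref{envelope} follows.

Finally, scaling gives $\|u\|\le CR$ and $\|Du\|\le CR^{1-m}$ near $0$. Let $R(x')\le R(x)$, and let $\epsilon_0>0$ be a small constant. If $\|x-x'\|\ge\epsilon_0R(x)^m$, use the first bound. Otherwise $R$ is comparable to $R(x)$ on the segment $[x,x']$, and we use the second. In both cases $\|u(x)-u(x')\|\le C\|x-x'\|^{1/m}$.

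\paragraph{The lower bound.}
Choose a positive definite quadratic form $\psi(z)$ and $a>0$ with $\nabla\psi\cdot A_uz\ge3a\psi$. By \eqref{expansion} and Young's inequality, $\nabla\psi\cdot f\ge a\psi-C\epsilon^{2m}$ on $\Ball_\epsilon$ for small $\epsilon$. By Lemma~\ref{lemescape}, every controlled path that stays in $\Ball_\epsilon$ a.s.\ satisfies
\begin{equation}\label{thin}
\|z_t\|\le C_1\epsilon^m\quad\text{for all }t\ge0\quad a.s.
\end{equation}
Taking $t=0$ proves the last assertion of the theorem, for any $c_0$ with $C_1c_0^m<1$.

\paragraph{(b) implies (c), and (c) implies (a).}
The first implication is clear. Assume (c), and suppose that Test E fails at $\xi$. Fix $\bar z\in E^u$, and start from $x_0=(0,s^m\bar z)$ with $s$ small. By (c) and \eqref{thin}, some controlled path stays a.s.\ in
\[
K_s=\{\|y\|\le C_2s,\ \|z\|\le C_2s^m\},
\]
where $C_2$ does not depend on $s$.

Suppose first that $\xi^\top h\equiv0$. This is the only way to fail if $m$ is odd or $\lambda$ is not real. Then $\xi^\top q\equiv0$ by \eqref{homological}. The convex function $\psi=|\xi^\top z|^2$ satisfies $\nabla\psi\cdot f=2(\re\lambda)\psi+o(s^{2m})$ on $K_s$. Lemma~\ref{lemescape} gives $s^{2m}|\xi^\top\bar z|^2=o(s^{2m})$, which is false when $\xi^\top\bar z\ne0$.

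Otherwise $m=2$, $\xi$ is real, and we may assume that $\xi^\top h\le0$. Then $\psi=\xi^\top(z-h(y))$ is convex. By \eqref{homological} and \eqref{expansion}, $\nabla\psi\cdot f=\lambda\psi+o(s^2)$ on $K_s$. Lemma~\ref{lemescape} gives $s^2\xi^\top\bar z\le o(s^2)$, which is false when $\xi^\top\bar z>0$. \qed

\subsection{Proof of Theorem~\ref{thmA}}

\paragraph{(i)}
By Lemmas~\ref{lemtest} and~\ref{lemgauge}, we can choose inductively pairs $(N_n,w_n)$, numbers $\eta_n\in(0,\frac14)$ and radii $\rho_n\downarrow0$ with two properties. First, the inequality in \eqref{strict}, with $g=f$, holds on the band $\{|N_n-1|\le\eta_n\}$. Second,
\[
S_n=\{|N_n-1|\le2\eta_n\}\subset\{2\rho_{n+1}<\|x\|<\rho_n\}.
\]
Let $\chi_n:\R^d\to[0,1]$ be smooth, supported in $S_n$, and equal to $1$ exactly on the band. Define
\[
u(x)=\sum_n\chi_n(x)w_n(x)+\Big(1-\sum_n\chi_n(x)\Big)x .
\]
In the $n$th band, $N_n(x_t)$ has no martingale part and decreases. So no path leaves $K_n=\{N_n\le1\}$. These sets are neighbourhoods of $0$ that shrink to $0$. It remains to show that a path in $K_n$ reaches $K_{n+1}$ a.s.

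Choose $\epsilon>0$ with $\epsilon N_{n+1}\le N_n$. Let $\zeta$ be a smooth nondecreasing function of $\|x\|$, equal to $0$ below $\rho_{n+1}$ and to $1$ above $2\rho_{n+1}$. Put $G=\zeta N_n+(1-\zeta)\epsilon N_{n+1}$, so that $\nabla G\cdot x\ge G>0$. On the compact set $D=K_n\setminus\inte K_{n+1}$,
\[
\nabla G\cdot u=(1-\chi_n-\chi_{n+1})\,\nabla G\cdot x .
\]
This vanishes only in the two bands, where $\Lop G<0$. Hence, for large $\beta$,
\[
\Lop(-e^{-\beta G})=\beta e^{-\beta G}\Big(\Lop G-\frac\beta2(\nabla G\cdot u)^2\Big)<0\quad\text{on }D.
\]
By Dynkin's formula, the path reaches $K_{n+1}$ in finite mean time.

\paragraph{(ii)}
It suffices to find a convex $C^2$ function $\psi$ that is positive at points arbitrarily close to $0$ and satisfies $\nabla\psi\cdot f\ge a\psi$ on some $\Ball_\rho$, with $a>0$. Lemma~\ref{lemescape} with $\beta=0$ then gives the claim. If $E^s=\{0\}$, a positive definite quadratic form does this.

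In the other case, replace $\xi$ by $-\xi$ if necessary so that $H_\xi$ is positive definite on $S=E_{<\lambda/2}$. Let $U$ be the complementary spectral subspace, and let $\mathcal D$ denote differentiation along $\dot x=(A-\frac\lambda2)x$. This linear system is stable on $S$ and antistable on $U$. So there are positive definite forms $G_S$ on $S$ and $G_U$ on $U$ with $\mathcal DG_S=-\|x_S\|^2$ and $\mathcal DG_U=\|x_U\|^2$. Also $\mathcal DH_\xi=-Q_\xi$ on $S$. Put
\[
p(x)=H_\xi(x_S)-\epsilon G_S(x_S)+MG_U(x_U),\qquad\psi(x)=\xi^\top x+\tfrac12p(x).
\]
For small $\epsilon>0$ and any $M>0$, the function $\psi$ is convex. Taylor's formula gives
\begin{align*}
2(\nabla\psi\cdot f-\lambda\psi)&=Q_\xi+\mathcal Dp+o(\|x\|^2)\\
&=Q_\xi(x)-Q_\xi(x_S)+\epsilon\|x_S\|^2+M\|x_U\|^2+o(\|x\|^2).
\end{align*}
Since $Q_\xi(x)-Q_\xi(x_S)=O(\|x\|\|x_U\|)$, the quadratic part is positive definite for large $M$. Thus $\nabla\psi\cdot f\ge\lambda\psi$ near $0$.

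\paragraph{(iii)}
If $E^s=\{0\}$, then (ii) applies, and Test A fails by (i). Otherwise all the subspaces in Test A are nonzero. Up to scalars there are finitely many unstable eigenvectors. For real $\lambda$, the linear map $D^2f(0)\mapsto H_\xi$ is onto the quadratic forms on $E_{<\lambda/2}$, because $\mathcal D$ is invertible on these forms. So, outside a proper algebraic subset, every $H_\xi$ is nondegenerate and every condition for nonreal $\lambda$ holds. A nondegenerate form either is definite or takes both signs. Hence (ii) applies whenever Test A fails. \qed

\subsection{Proof of Proposition~\ref{propsmooth}}

By Lemmas~\ref{lemtest} and~\ref{lemgauge}, there is a pair $(N,w)$ for $f$ with $\{N\le2\}\subset\Omega$. Choose $\eta\in(0,\frac14)$ such that the inequality in \eqref{strict} holds for $|N-1|\le2\eta$. Let $\chi\in C_c^\infty((\frac12,\frac32))$ equal $1$ on $[1-2\eta,1+2\eta]$. Let $\zeta$ be smooth, equal to $1$ on $[0,1-2\eta]$ and to $0$ on $[1-\eta,\infty)$. Set
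\[
u=\chi(N)w+k\zeta(N)x,\qquad K=\{N\le1\}.
\]
Near $0$ we have $u=kx$, so $u$ is smooth. Near $\partial K$ we have $u=w$, so $K$ is invariant as before.

By homogeneity, $\nabla N\cdot u=k\zeta N$, and $\Lop N=\nabla N\cdot f+\frac12\chi^2D^2N[w,w]$ does not depend on $k$. The ratio $\Lop N/N$ is bounded on $K\setminus\{0\}$ and negative on $\{1-2\eta\le N\le1\}$. So, for large $k$, there is $c>0$ with
\[
J:=\Lop N/N-k^2\zeta^2/4\le-c\quad\text{on }K\setminus\{0\}.
\]
Since $\Lop N^{1/2}=\frac12JN^{1/2}$, the process $e^{ct/2}N(x_t)^{1/2}$ is a nonnegative supermartingale. It is therefore a.s.\ bounded, which gives exponential convergence. For $V=N^2$ and $b=8/3$, the left side of the ES inequality equals $\frac{16}3J<0$. \qed

\subsection{Proof of Proposition~\ref{propreg}}

\paragraph{(i)}
Suppose that $u$ is $C^2$ near $0$ and confining. After a cutoff, we may assume that it is $C^2$ with compact support. By Theorem~\ref{support}, the solutions of \eqref{skeleton} obey the same $\epsilon$--$\delta$ bound as the stochastic paths. Fix $t>0$, and extend a piecewise constant $v$ on $[0,t]$ periodically. The origin is a Lyapunov stable fixed point of the $C^1$ period map. Its Jacobian therefore has spectral radius at most $1$, and trace at most $d$ in modulus.

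With $G_j=Du_j(0)$, this Jacobian is the transition matrix of
\[
\dot\Phi=\Big(A-\tfrac12\textstyle\sum_jG_j^2+\sum_jv_jG_j\Big)\Phi .
\]
By the Wong--Zakai approximation \cite[Chapter VI]{iw}, the solution of $\dd\Phi=A\Phi\,\dd t+\sum_jG_j\Phi\,\dd B^j$ with $\Phi_0=I$ is a limit in probability of such matrices. So $|\tr\Phi_t|\le d$ a.s. Taking expectations gives $|\tr e^{At}|\le d$ for all $t\ge0$. The Laplace transform $\sum_i(s-\lambda_i)^{-1}$ of this trace then has no pole with positive real part. This contradicts $E^u\ne\{0\}$.

\paragraph{(ii)}
Consider any controlled path that stays a.s.\ in a fixed ball. Its stochastic integral is bounded on bounded time intervals, so it is a martingale. Thus $\frac{\dd}{\dd t}\E z_t=\E f^u(x_t)$. Since $\E z_t$ is bounded, variation of constants gives
\[
z_0=-\int_0^\infty e^{-A_ut}\,\E[f^u(x_t)-A_uz_t]\,\dd t .
\]
Hence there are $a,C_3>0$, depending only on $f$, with
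\begin{equation}\label{mean}
\|z_0\|\le C_3\int_0^\infty e^{-at}\,\E\|x_t\|^2\,\dd t .
\end{equation}
Suppose that $\|u(x)\|_{\rm F}\le k\|x\|$ and that \eqref{envelope} holds with $m=2$. Gronwall's inequality gives $\E\|x_t\|^2\le\min\{e^{k't}\|x_0\|^2,\,C^2\|x_0\|\}$ for a constant $k'$. By dominated convergence, the right side of \eqref{mean} is $o(\|x_0\|)$. This is false for $x_0\in E^u$. \qed

\subsection{Proof of Theorem~\ref{thmcost}}

\paragraph{(i)}
The bound on $\tau_\epsilon$ follows from \eqref{envelope}. The feedback constructed above satisfies $\|u\|\le CR$. So \eqref{Rdecay} gives $\mathcal E\le C^2R(x_0)^2/(2c)\le C'\|x_0\|^{2/m}$.

\paragraph{(ii)}
We may assume that $\E\mathcal E<\infty$. Choose positive definite forms $G_s$ on $E^s$ and $G_u$ on $E^u$ such that $G=G_s(y)-G_u(z)$ satisfies $\nabla G\cdot Ax=-\|y\|^2-\|z\|^2$. Then $\nabla G\cdot f\le-\frac14\|x\|^2$ on a small ball $\Ball_{\rho_1}$. It\^o's formula gives
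\[
\E G(x_t)\le G(x_0)-\frac14\int_0^t\E\|x_s\|^2\,\dd s+C_4\,\E\mathcal E .
\]
Here $G(x_0)\le0$, and $\E G(x_t)\to0$ by bounded convergence. Therefore $\int_0^\infty\E\|x_s\|^2\dd s\le4C_4\,\E\mathcal E$. By \eqref{mean}, $\|x_0\|\le4C_3C_4\,\E\mathcal E$. \qed

\end{document}
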